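\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}

\title{\bf Stability Without Forgetting:\\ Time-Uniform Guarantees for Persistent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Persistent sampling} (PS) resamples from every particle generated so far. We give conditions under which a single run, with a fixed number of new particles per iteration, estimates an infinite sequence of normalizing constants and expectations to a prescribed accuracy. Our main result is a finite-sample bound that assumes no ergodicity. It allows targets and Metropolis-type kernels to be chosen adaptively from finite menus, and it depends on how well past targets cover the present one and on how often moves are rejected. We apply it to online Bayesian inference in regular, possibly misspecified and multimodal models of fixed dimension. For almost every i.i.d.\ data sequence, a large enough prior sample followed by \emph{one} new particle per observation, moved by a fixed number of random-walk steps, is accurate at all times with high probability. When inequivalent modes fit the data equally well, sequential Monte Carlo with the same kernels and regular resampling almost surely fails, even with $e^{o(\sqrt t)}$ particles at time $t$. For Lipschitz families with a fixed number of hyperparameters and locally mixing kernels, we also show that polynomially many particles per iteration suffice along every small-step adaptive path, of any length.
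\end{abstract}

\section{Introduction}

\emph{Sequential Monte Carlo} (SMC) samplers approximate a sequence of distributions together with their normalizing constants \citep{chopin2002,delmoral2006}. Often the sequence has no predetermined end. Observations may keep arriving, or an outer optimizer may keep proposing hyperparameters. The basic question is then whether the errors stay bounded.

For SMC there are two obstacles. First, the evidence estimate is a product with one noisy factor per iteration, so its error accumulates even if the Markov kernels mix perfectly. Second, resampling removes any mode whose mass becomes small. If later data favor that mode, local moves are unlikely to find it again.

\citet{karamanis2024} proposed \emph{persistent sampling} (PS), in which all past particles are weighted against the mixture of all past targets and remain available for resampling. They observed better evidence estimates and better mode weights than with SMC. Their analysis concerns a fixed number of iterations, uniformly ergodic kernels and a population size tending to infinity. They left the effect of imperfect Markov moves as an open problem, and suggested a forgetting property as a possible explanation of their results.

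We show that PS can overcome both obstacles, and that it needs no forgetting to do so. Theorem~\ref{thm:main} bounds the errors of the algorithm, with its recursively estimated normalizing constants, simultaneously over all iterations. The kernels may be reducible, and a mode may be exponentially light for long periods, provided that it was well represented in the past. For online inference in regular models, it follows that one new particle per observation suffices forever, after a large enough prior sample (Theorem~\ref{thm:online}). If the model has inequivalent best-fitting modes, SMC with the same random-walk kernels and regular resampling fails with any population of size $e^{o(\sqrt t)}$ (Theorem~\ref{thm:smc}). The benefit of persistence is therefore not limited to constant, or even polynomial, factors. Theorem~\ref{thm:family} gives explicit polynomial bounds for adaptive paths through a Lipschitz family, under local mixing.

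Existing time-uniform bounds for SMC rest on stability of the underlying flow \citep{delmoral2001,whiteley2013,delmoral2026}. They control normalized expectations at each time separately, while the corresponding variance bounds for normalizing constants grow linearly with time \citep{cerou2011,whiteley2013}. Finite-sample analyses of SMC samplers also require an effort per iteration that increases with the horizon \citep{marion2023,lefay2026}. Results for multimodal targets replace global mixing by local mixing, but deteriorate when a relevant mode is light at an intermediate stage \citep{schweizer2012,paulin2019,mathews2024}. Mixture weights originate with \citet{veach1995}, and \citet{cornuet2012} use them adaptively when normalizing constants are known. Related asymptotic theories cover chains that interact with their own past \citep{delmoral2004miclo} and on-the-fly free energy estimation \citep{predescu2021}. Our proof borrows the backward error decomposition of Feynman--Kac theory \citep{delmoral2004}, Maurey's method of approximation by sampling \citep{pisier1981}, exponential races \citep{maddison2016} and PAC-Bayesian martingale inequalities \citep{seldin2012}. The new step is an unbiased, low-entropy representation of the history-dependent PS weights.

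Section~\ref{sec:background} fixes notation and Section~\ref{sec:method} states the general bound. Section~\ref{sec:applications} contains the applications and the comparison with SMC. Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix A.

\section{Background}\label{sec:background}

Let $\pi$ be a prior distribution on a measurable space $\X$, and write $\mu(f)=\int f\,d\mu$. The target at iteration $t$ is specified by a function $\gamma_t>0$:
\[
\Z_t=\pi(\gamma_t)<\infty,\qquad p_t=\gamma_t/\Z_t,\qquad P_t(dx)=p_t(x)\,\pi(dx),\qquad \gamma_0=1 .
\]
Temperature annealing takes $\gamma_t=\mathcal L^{\beta_t}$ for a likelihood $\mathcal L$. Data annealing takes $\gamma_t$ to be the likelihood of the first $t$ observations. A Markov kernel $K_t$ leaves $P_t$ invariant.

\subsection{Sequential Monte Carlo}

SMC starts from independent prior draws with equal weights summing to one. Iteration $t$ multiplies the weights by $\gamma_t/\gamma_{t-1}$, and their sum is the estimate $\hat\Z_t^{\rm SMC}$. The population may then be replaced by an equally weighted multinomial sample with the same total weight. Finally, each particle is moved by $K_t$.

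\subsection{Persistent Sampling}

PS starts from $N_0$ independent prior draws and adds $N_t=N$ particles at each iteration $t\ge1$. Let $\mu_t$ be the counting measure of the $n_t=N_0+Nt$ particles present after iteration $t$. Starting from $\hat\Z_0=1$, define
\begin{equation}\label{eq:ps}
\Lambda_{t-1}=\sum_{s=0}^{t-1}\frac{N_s\gamma_s}{\hat\Z_s},\qquad
\hat\Z_t=\mu_{t-1}\Big(\frac{\gamma_t}{\Lambda_{t-1}}\Big),\qquad
\hat P_t(\varphi)=\frac1{\hat\Z_t}\,\mu_{t-1}\Big(\frac{\gamma_t\varphi}{\Lambda_{t-1}}\Big).
\end{equation}
Given the past, the $N$ new particles are independent draws from $\hat P_tK_t$. This is the recursion of \citet{karamanis2024} with multinomial resampling. The case $N_0>N$ corresponds to their initial iterations at the prior.

For a test function $\varphi_t:\X\to[0,1]$, we measure the error at iteration $t$ by
\[
\err_t=\max\big\{\,|\hat\Z_t/\Z_t-1|,\ |\hat P_t(\varphi_t)-P_t(\varphi_t)|\,\big\}.
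\]
For example, $\varphi_t$ may be the indicator of a mode or of a credible set.

\section{Method}\label{sec:method}

\subsection{Coverage by Past Targets}

The function $\Lambda_t$ estimates the exact mixture
\[
S_t=\sum_{s=0}^tN_sp_s .
\]
We compare the target and kernel of iteration $t$ with the whole of $S_{t-1}$. The comparison is expressed by a number $M_t$, the \emph{coverage}, defined in Condition~\ref{c:cover}. It is a worst-case analogue of the effective sample size of the persistent ensemble. Set $M_0=N_0$, let $r_t$ be the holding probability in Condition~\ref{c:kernel}, and define
\begin{equation}\label{eq:GR}
\Gamma_t=\sum_{s=0}^t\frac{N_s}{M_s},\qquad
R_t=\sup_{x\in\X}\ \exp\Big(8\sum_{s=1}^t r_s(x)\,\frac{Np_s(x)}{S_{s-1}(x)}\Big).
\end{equation}
Informally, $\Gamma_t$ counts how often the effective ensemble has been renewed, and $R_t$ bounds the duplication of a particle through rejected moves.

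\subsection{Time-Uniform Error Bound}

\begin{theorem}[Time-Uniform Error Bound]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Assume Conditions~\ref{c:adapt}--\ref{c:cover} below, let $\delta\in(0,1)$, and put
\[
\ell_t=\log\frac{e\,n_t|\Omega_t|}{\delta},\qquad
\eta_t=\frac{R_t\Gamma_t\ell_t^2}{\sqrt{M_t}},\qquad
\varepsilon_t=C_0\Big(\eta_t+\sum_{s=1}^t\frac{N\eta_s}{M_s}\Big).
\]
With probability at least $1-\delta$, the inequality $\err_t\le\varepsilon_t$ holds simultaneously for all $t\ge1$ such that $\max_{s\le t}\varepsilon_s\le1$.
\end{theorem}

\begin{condition}[Finite adaptation]\label{c:adapt}
The design $\omega_t=(\gamma_t,K_t,\varphi_t)$ is an arbitrary measurable function of the run up to iteration $t-1$. It belongs to a deterministic finite set $\Omega_t$. These sets increase with $t$ and contain a design $\omega_0$ representing the prior.
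\end{condition}

\begin{condition}[Kernel structure]\label{c:kernel}
For every available design, the kernel leaves its target invariant and has the form
\[
K_t(x,dy)=r_t(x)\,\delta_x(dy)+J_t(x,y)\,\pi(dy),\qquad r_t,J_t\ge0 .
\]
\end{condition}

\begin{condition}[Coverage]\label{c:cover}
The numbers $M_t>0$, which may depend on $\omega_1,\dots,\omega_t$, satisfy, for all $x,y\in\X$,
\[
p_t(x)\le\frac{S_{t-1}(x)}{M_t},\qquad
p_t(x)J_t(x,y)\le\frac{S_{t-1}(x)\,S_{t-1}(y)}{M_t^2}.
\]
\end{condition}

\noindent\textbf{Interpretation:} Condition~\ref{c:adapt} permits temperatures and proposal covariances to be tuned on the ensemble itself, provided that they are stored in finite precision. Condition~\ref{c:kernel} holds for any number of Metropolis--Hastings steps whose accepted moves have a density with respect to $\pi$. Condition~\ref{c:cover} bounds the jump density only from above, so it does not require movement between modes.

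Iteration $s$ contributes an error of order $\eta_s$, discounted by the fraction $N/M_s$ that the new particles form of the effective ensemble. Early errors need never be forgotten. If the coverage grows fast enough, the later contributions are summable.

\section{Applications}\label{sec:applications}

We verify the conditions in two settings. In the first, the posterior concentrates while its modes may lose and regain their mass. In the second, the target wanders indefinitely through a fixed family.

\subsection{Online Bayesian Inference}

Let $D_1,D_2,\dots$ be i.i.d.\ observations, not necessarily generated by the model. Let $u(x;D)$ be the log-likelihood of one observation, and put
\[
U_t(x)=\sum_{i\le t}u(x;D_i),\qquad \gamma_t=e^{U_t},\qquad \bar u(x)=\E\,u(x;D_1).
\]
Probabilities in the next two theorems are conditional on the data.

\begin{theorem}[Online Inference with a Fixed Number of Particles]\label{thm:online}
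Assume Conditions~\ref{c:model} and~\ref{c:rwm} below, and let $\chi=1/(20(d+1))$. There is an integer $k_0$, independent of the realized data, such that for every $k\ge k_0$ and almost every data sequence there is $C_D<\infty$ with the following property. For all $N_0\ge N\ge1$ and $\delta\in(0,1)$ such that
\[
\varepsilon:=\frac{C_D\log^2(eN_0/\delta)}{\sqrt{N^{1-\chi}N_0^{\chi}}}\le1,
\]
and for every sequence of test functions $\varphi_t$ determined by the data, PS satisfies
\[
\mathbb P\Big(\sup_{t\ge1}\err_t\le\varepsilon\Big)\ge1-\delta .
\]
\end{theorem}

\begin{condition}[Regular model]\label{c:model}
The set $\X\subset\mathbb R^d$ is compact, and the Lebesgue density of $\pi$ on $\X$ lies between two positive constants. The function $u(\cdot;D)$ is continuous, with $\E\sup_\X|u|<\infty$. The function $\bar u$ has finitely many global maximizers $x_j$, all interior and with negative definite Hessian. On a fixed neighborhood of each, $u(\cdot;D)$ is $C^2$ and the suprema of $|u|$, $|\nabla u|$ and $|\nabla^2u|$ are square integrable.

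Say that $x_i$ and $x_j$ have the same \emph{type} if $u(x_i;D_1)=u(x_j;D_1)$ almost surely. If there are several types, choose one representative of each. The differences between $u(\cdot;D_1)$ at one representative and at the others are assumed to have a nonsingular covariance matrix.
\end{condition}

\begin{condition}[Random-walk moves]\label{c:rwm}
The kernel $K_t$ consists of $k$ Metropolis steps with proposal $\mathcal N(x,\Sigma_t/t)$. The matrix $\Sigma_t$ is chosen, possibly adaptively, from a fixed finite set of positive definite matrices.
\end{condition}

With $N_0=N$, the error is of order $N^{-1/2}\log^2N$ over the whole infinite run. With $N=1$, it can still be made arbitrarily small by increasing $N_0$. Iteration $t$ uses $O(N_0+kNt)$ single-observation likelihood evaluations, against order $kNt$ for SMC with $N$ particles.

Modes related by label switching have the same type. Distinct types arise when a misspecified model offers different, equally good descriptions of the data. The posterior then oscillates between them forever \citep{berk1966}. An example is the model $\mathcal N((x,x^2),I_2)$, with a uniform prior on $[-3,3]$, fitted to data from $\mathcal N((0,3/2),I_2)$. Its maximizers $x=\pm1$ have different types.

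\begin{theorem}[Failure of SMC]\label{thm:smc}
Assume Conditions~\ref{c:model} and~\ref{c:rwm}, with at least two types, any fixed $k$, and prescribed matrices $\Sigma_t$. Consider SMC with prescribed population sizes $e^{o(\sqrt t)}$. Suppose it resamples at a prescribed set of iterations that meets $[n,2n]$ for all large $n$, for instance at every iteration. Then for almost every data sequence,
\[
\liminf_{t\to\infty}\ \frac1{\sqrt t}\,\log\frac{\hat\Z_t^{\rm SMC}}{\Z_t}<0\qquad\text{almost surely.}
\]
\end{theorem}

Recycling the SMC particles afterwards, with mixture weights built from the estimates $\hat\Z_s^{\rm SMC}$, $s\le t$, does not repair this. With $N$ particles per iteration, each of the $(t+1)N$ terms of the recycled estimate is at most $\hat\Z_t^{\rm SMC}/N$. That estimate is therefore at most $(t+1)\hat\Z_t^{\rm SMC}$.

\subsection{Adaptive Paths Through a Family of Targets}

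Empirical Bayes methods and stochastic optimizers query a family of targets along a path that depends on earlier estimates. SMC with a fixed population cannot be time-uniformly accurate for all such paths. Suppose that it alternates between two distinct targets, with perfect kernels and resampling at each step. The increments of $\log(\hat\Z^{\rm SMC}_t/\Z_t)$ are then independent, with negative means by Jensen's inequality, so their sum tends to $-\infty$.

\begin{theorem}[Independence of Path Length]\label{thm:family}
Assume Conditions~\ref{c:adapt}, \ref{c:kernel} and~\ref{c:family}, with $\Omega_t=\Omega$ for all $t$ and $N_0=N$. There is an absolute constant $C$ such that, whenever
\[
\varepsilon:=\frac{C\,\kappa^{5/4}\Delta^{2m+3}\log^2(eN|\Omega|/\delta)}{\sqrt N}\le1,
\]
PS satisfies $\mathbb P(\sup_{t\ge1}\err_t\le\varepsilon)\ge1-\delta$.
\end{theorem}

\begin{condition}[Lipschitz family with local mixing]\label{c:family}
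We have $\gamma_t=\exp H_{\beta_t}$, where $\beta_t\in[0,1]^m$, $\beta_0=0$ and $H_0=0$. For an integer $\Delta\ge1$,
\[
\sup_x|H_\beta(x)-H_{\beta'}(x)|\le\Delta\|\beta-\beta'\|_\infty .
\]
Each $\beta_t$, $t\ge1$, is within sup-norm distance $1/\Delta$ of an earlier $\beta_s$. For some $\kappa\ge1$, the kernels satisfy $J_t(x,y)\le\kappa\,p_t(y)$ and $r_t\le1/(1000\Delta)$.
\end{condition}

The condition allows kernels that equilibrate within modes of mass at least $1/\kappa$ and never leave them. For fixed $m$, the required $N$ is polynomial in the dimension of $\X$ whenever $\Delta$, $\kappa$ and $\log|\Omega|$ are.

\section{Discussion}\label{sec:discussion}

Retaining past particles changes how errors accumulate. In SMC, every resampling step exposes the entire approximation to fresh noise. In PS, the influence of new particles shrinks as coverage grows, and the particles of a temporarily unimportant mode remain available. Our results turn this into a guarantee over an infinite horizon and a separation from SMC in ordinary parametric models.

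The results have several limitations. Coverage is a supremum condition, and a large empirical effective sample size does not certify it. Theorem~\ref{thm:online} is a fixed-dimensional statement whose constant depends on the data, and we claim no polynomial dependence on $d$ there. Theorem~\ref{thm:smc} does not cover adaptive resampling times, adaptive or global proposals, or samplers that never resample. We have treated only multinomial resampling, and the memory of PS grows linearly with time.

We have not optimized the exponents. For fixed $N$, bounded $R_t$ and polynomially growing menus, the series in Theorem~\ref{thm:main} converges if $M_t$ grows at least like $t^a$ for some $a>4/5$. It would be interesting to find the slowest growth that suffices, and to replace Condition~\ref{c:cover} by a moment condition.

\section*{Appendix A\quad Proofs}

\subsection*{A.1 Time-Uniform Error Bound}

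In A.1 and A.2, $C$ denotes absolute constants. Put
\[
a_t=\frac{\Z_t}{\hat\Z_t},\qquad b_t=\frac{Na_tp_t}{\Lambda_{t-1}},\qquad J_th(x)=\int J_t(x,y)h(y)\,\pi(dy).
\]
Then $\Lambda_t=\sum_{s\le t}N_sa_sp_s=(1+b_t)\Lambda_{t-1}$.

\medskip\noindent\textbf{Decomposition of the Error}

Let $\Delta\mu_t$ be the counting measure of the particles created at iteration $t$. Its conditional mean given the past is $\bar\mu_t(f)=\mu_{t-1}(b_tK_tf)$, with $\bar\mu_0=N_0\pi$. Write $\xi_t=\Delta\mu_t-\bar\mu_t$. Invariance of $K_t$ gives the conservation law
\begin{equation}\label{eq:conserve}
\pi\big(\Lambda_{t-1}(f+b_tK_tf)\big)=\pi(\Lambda_tf),
\end{equation}
whatever the values of the estimates $\hat\Z_s$. Define
\[
\Pi_{i,t}=\prod_{s=i+1}^t(1+b_sr_s),\qquad
\rho_t(f)=\sum_{i=0}^t\xi_i(\Pi_{i,t}f),\qquad
\nu_t(f)=\mu_t(f)-\pi(\Lambda_tf)-\rho_t(f).
\]
We have $\mu_t(f)=\mu_{t-1}(f+b_tK_tf)+\xi_t(f)$ and $\rho_t(f)=\rho_{t-1}(f+b_tr_tf)+\xi_t(f)$. Together with \eqref{eq:conserve}, these give
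\begin{equation}\label{eq:nu}
\nu_0=0,\qquad \nu_t(f)=\nu_{t-1}(f+b_tK_tf)+\rho_{t-1}(b_tJ_tf).
\end{equation}

Call $t\ge1$ \emph{regular} if $a_s\in[1/2,2]$ for $s<t$ and $\eta_s\le1/2$ for $1\le s\le t$. In that case $1\le M_s\le n_t$ for $s\le t$, the upper bound following by integration of Condition~\ref{c:cover}. Also $\Lambda_{s-1}\ge S_{s-1}/2$, so for $1\le s\le t$,
\begin{equation}\label{eq:regular}
\frac{p_s}{\Lambda_{s-1}}\le\frac2{M_s},\qquad
\frac{p_s(x)J_s(x,y)}{\Lambda_{s-1}(x)\Lambda_{s-1}(y)}\le\frac4{M_s^2},\qquad
\exp\Big(2\sum_{i=1}^{s-1}b_ir_i\Big)\le R_s .
\end{equation}

For regular $t$, let $\F_t$ consist of $p_t/\Lambda_{t-1}$, $p_t\varphi_t/\Lambda_{t-1}$, and all functions
\begin{equation}\label{eq:class}
f=\frac{M_t}{2}\,\frac{p_t\,J_th}{\Lambda_{t-1}},\qquad 0\le h\le1,\quad\pi(\Lambda_{t-1}h)\le1 .
\end{equation}
By \eqref{eq:regular} and the inequality $\pi(p_tJ_th)\le\pi(p_tK_th)=\pi(p_th)$, every $f\in\F_t$ satisfies
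\[
0\le f\le2/M_t,\qquad \pi(\Lambda_{t-1}f)\le1 .
\]
These functions depend on the particles at which they are evaluated. The next lemma, proved in A.2, controls that dependence.

\begin{lemma}[Uniform Noise Bound]\label{lem:noise}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\delta$, for all regular $t$ and all $f\in\F_t$,
\[
|\rho_{t-1}(f)|\le C_1\eta_t\big(1+\mu_{t-1}(f)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_0=64C_1$ and write $A_t=\sum_{s=1}^tN\eta_s/M_s$. Work on the event of Lemma~\ref{lem:noise}, and let $T$ satisfy $\max_{s\le T}\varepsilon_s\le1$. Thus $\eta_t+A_t\le1/(64C_1)$ for $t\le T$. We show by induction that each $t\le T$ is regular and satisfies
\begin{equation}\label{eq:induction}
a_t\in[1/2,2],\qquad \sup_{f\in\F_t}|\rho_{t-1}(f)|\le4C_1\eta_t .
\end{equation}
Assume this for all $1\le s<t$, which is vacuous for $t=1$. Since $a_0=1$, the time $t$ is regular.

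\medskip\noindent\textbf{Backward Functions}

Fix $f\in\F_t$. Set $h_{t-1}=f$ and $h_{s-1}=h_s+b_sK_sh_s$ for $1\le s<t$. By \eqref{eq:conserve},
\[
\pi(\Lambda_{s-1}h_s)\le\pi(\Lambda_sh_s)=\pi(\Lambda_{t-1}f)\le1 .
\]
Hence $b_sJ_sh_s\le8N/M_s^2$ by \eqref{eq:regular}. Iterating $h_{s-1}=(1+b_sr_s)h_s+b_sJ_sh_s$, and using $R_i/M_i\le\eta_i$, we obtain
\[
h_s\le\frac{2R_t}{M_t}+\sum_{i=1}^{t-1}\frac{8NR_i}{M_i^2}\le2\eta_t+8A_t\le1 .
\]
Therefore $b_sJ_sh_s$ is $2Na_s/M_s$ times an element of $\F_s$. By \eqref{eq:nu} and the inductive hypothesis,
\[
|\nu_{t-1}(f)|=\Big|\sum_{s=1}^{t-1}\rho_{s-1}(b_sJ_sh_s)\Big|\le16C_1A_t\le\frac14 .
\]

\medskip\noindent\textbf{Closing the Induction}

The definition of $\nu_{t-1}$ and Lemma~\ref{lem:noise} now give
\[
\mu_{t-1}(f)\le1+\tfrac14+\tfrac14\big(1+\mu_{t-1}(f)\big).
\]
Thus $\mu_{t-1}(f)\le2$, and a second use of the lemma proves the second part of \eqref{eq:induction}. Consequently,
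\[
|\mu_{t-1}(f)-\pi(\Lambda_{t-1}f)|\le16C_1(\eta_t+A_t)=\varepsilon_t/4 .
\]
For $f=p_t/\Lambda_{t-1}$ this reads $|\hat\Z_t/\Z_t-1|\le\varepsilon_t/4$. In particular $a_t\in[4/5,4/3]$, which completes the induction. For $f=p_t\varphi_t/\Lambda_{t-1}$ it reads $|\hat P_t(\varphi_t)/a_t-P_t(\varphi_t)|\le\varepsilon_t/4$. The two inequalities imply $\err_t\le\varepsilon_t$.
\end{proof}

\subsection*{A.2 Uniform Noise Bound}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $t$, and drop the index $t$ from $n,\ell,\Omega,M,\Gamma,R$ and $\eta$. Let $q=\lceil8\ell\rceil$. Write $p_\omega,r_\omega,J_\omega,\varphi_\omega$ for the objects belonging to a design $\omega$.

We first build a deterministic family of functions and a probability measure $\mathsf P$ on it. We then express $(\Pi_{i,t-1}f)_{i<t}$, up to a negligible error, as an average over this family under a law $\mathsf Q$ with small relative entropy.

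\medskip\noindent\textbf{Step 1: A Deterministic Family}

An element $\vartheta=(F,\mathcal A,\mathcal M,\zeta,B)$ has the following components, which are independent under $\mathsf P$.
\begin{itemize}
\item The \emph{numerator} $F$ is $0$, $p_\omega$, $p_\omega\varphi_\omega$, or
\[
F_{\omega,\omega',j,y}(x)=2^jp_\omega(x)J_\omega(x,y)/p_{\omega'}(y),
\]
where $\omega,\omega'\in\Omega$, $y\in\X$, $j\in\mathbb Z$ and $1/(4n)\le2^j\le2n$. Let the measure $\mathsf m$ give unit mass to each index of the first three kinds, and equal $2n\,p_{\omega'}(y)\pi(dy)$ for each triple $(\omega,\omega',j)$. Its total mass is at most $Cn^2|\Omega|^2$. Under $\mathsf P$, the index of $F$ has law proportional to $\mathsf m$.

\item The \emph{race} $\mathcal A$ is a finite subset of $\Omega\times(0,2q]$. It defines
\[
v_{\mathcal A}(x)=\min_{(\omega,\tau)\in\mathcal A}\tau/p_\omega(x),\qquad \min\emptyset=\infty .
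\]
Under $\mathsf P$ it is a Poisson process with uniform intensity of total mass one.

\item The collection $\mathcal M$ consists of finitely many \emph{marks} $(s,\omega,z,\mathcal A')$, where $s\in\{1,\dots,t\}$, $\omega\in\Omega$, $z\in\{1,\dots,n\}$ and $\mathcal A'$ is a race. Under $\mathsf P$ it is a Poisson process of total intensity one. The first three entries of a mark are uniform, and the last has the law just described.

\item The scales $\zeta\in[1/(2n),1/2]$ and $B\in[1/n,100]$ are powers of two, uniform under $\mathsf P$.
\end{itemize}
With the convention $0\cdot\infty=0$, define for $0\le i<t$
\begin{equation}\label{eq:G}
G_i^\vartheta=F\,v_{\mathcal A}\prod_{s=i+1}^{t-1}(1+Y_s),\qquad
Y_s=\sum_{(s,\omega,z,\mathcal A')\in\mathcal M}\frac{z}{4q}\,p_\omega r_\omega v_{\mathcal A'},\qquad
g_i^\vartheta=\min(B,G_i^\vartheta).
\end{equation}

\medskip\noindent\textbf{Step 2: Concentration}

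Put
\[
\Phi^\pm(\vartheta)=\pm\frac\zeta B\sum_{i<t}\xi_i(g_i^\vartheta)-\frac{\zeta^2}B\sum_{i<t}\bar\mu_i(g_i^\vartheta).
\]
The particles of one iteration are conditionally independent, and $e^w\le1+w+w^2$ for $|w|\le1$. Hence $\E e^{\Phi^\pm(\vartheta)}\le1$ for each fixed $\vartheta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
\int e^{\Phi^\pm}\,d\mathsf P\le4t^2/\delta\qquad\text{for both signs and all }t\ge1 .
\]
From now on, fix a realization of the run in this event. All remaining randomness is auxiliary.

Let $\mathsf Q$ be any law of $\vartheta$ under which $\zeta$ and $B$ are constant. Write $\bar g_i=\E_{\mathsf Q}g_i^\vartheta$ and $H=\mathrm{KL}(\mathsf Q\|\mathsf P)+\log(4t^2/\delta)$. The Donsker--Varadhan inequality $\E_{\mathsf Q}\Phi\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log\int e^\Phi d\mathsf P$ gives
\[
\Big|\sum_{i<t}\xi_i(\bar g_i)\Big|\le\zeta\sum_{i<t}\bar\mu_i(\bar g_i)+\frac{BH}\zeta .
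\]
Substituting $\bar\mu_i=\Delta\mu_i-\xi_i$ and using $\zeta\le1/2$, we get
\begin{equation}\label{eq:pac}
\Big|\sum_{i<t}\xi_i(\bar g_i)\Big|\le2\zeta\sum_{i<t}\Delta\mu_i(\bar g_i)+\frac{2BH}\zeta .
\end{equation}

\medskip\noindent\textbf{Step 3: An Unbiased Representation}

Let $t$ be regular and $f\in\F_t$. We construct $F$, $\mathcal A$ and $\mathcal M$ independently. For the moment, races may be infinite subsets of $\Omega\times(0,\infty)$.

The numerator will have an index law dominated by $\mathsf m$, and will satisfy
\begin{equation}\label{eq:num}
\E F=\Lambda_{t-1}f,\qquad F/\Lambda_{t-1}\le4/M .
\end{equation}
For the first two members of $\F_t$, take $F=\Lambda_{t-1}f$. For $f$ as in \eqref{eq:class}, let $\omega'(y)$ maximize $p_{\omega'}(y)$ over $\omega_0,\dots,\omega_{t-1}$. Then
\[
p_{\omega'(y)}(y)/2\le\Lambda_{t-1}(y)\le2n\,p_{\omega'(y)}(y).
\]
Let $2^{j(y)}$ be the smallest power of two that is at least
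\[
c(y)=\frac{M\,p_{\omega'(y)}(y)}{2\Lambda_{t-1}(y)}\in\Big[\frac1{4n},\,n\Big].
\]
Draw $y$ from the sub-probability measure $c(y)2^{-j(y)}h(y)\Lambda_{t-1}(y)\pi(dy)$ and set $F=F_{\omega_t,\omega'(y),j(y),y}$. Assign the remaining probability to $F=0$. This law is dominated by $\mathsf m$, and \eqref{eq:num} follows from \eqref{eq:class} and \eqref{eq:regular}.

For $0\le i<t$, a \emph{race of level $i$} is the union of independent layers $s=0,\dots,i$. Layer $s$ is a Poisson process of rate $N_sa_s$ on $\{\omega_s\}\times(0,\infty)$. For every $x$, such a race satisfies
\begin{equation}\label{eq:race}
\mathbb P\big(v_{\mathcal A}(x)>w\big)=e^{-w\Lambda_i(x)} .
\end{equation}
In particular, $v_{\mathcal A}$ is unbiased for $1/\Lambda_i$.

Let $\mathcal A$ be a race of level $t-1$. For each $1\le s<t$, put into $\mathcal M$ an independent Poisson number of marks $(s,\omega_s,\lfloor M_s\rfloor,\mathcal A')$, with mean
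\[
\lambda_s=\frac{4qNa_s}{\lfloor M_s\rfloor}\le\frac{16qN}{M_s}.
\]
Each of these marks carries its own independent race of level $s-1$.

Fix $x$. By \eqref{eq:race}, $Y_s(x)$ is compound Poisson with rate $\lambda_s$ and exponential jumps of mean
\[
\sigma_s=\frac{\lfloor M_s\rfloor\,p_s(x)r_s(x)}{4q\,\Lambda_{s-1}(x)}\le\frac1{2q}.
\]
Therefore $\E Y_s=\lambda_s\sigma_s=b_sr_s$, and
\[
\E(1+Y_s)^q\le\E e^{qY_s}=\exp\Big(\frac{\lambda_sq\sigma_s}{1-q\sigma_s}\Big)\le e^{2qb_sr_s}.
\]
A unit exponential variable has $L^q$ norm at most $q$. By independence, \eqref{eq:regular} and \eqref{eq:num}, the variables in \eqref{eq:G} thus satisfy
\begin{equation}\label{eq:moments}
\E G_i(x)=\Pi_{i,t-1}(x)f(x),\qquad \|G_i(x)\|_{L^q}\le4qR/M .
\end{equation}

\medskip\noindent\textbf{Step 4: Truncation}

Choose powers of two
\[
B\in[4eqR/M,\ 8eqR/M),\qquad \zeta\in(\eta/(2R),\ \eta/R].
\]
They lie in the ranges of Step 1, because $1\le M\le n$, $q\le9\ell$ and $\eta\le1/2$. By \eqref{eq:moments}, $\E(G_i(x)-B)_+\le\E G_i(x)^q/B^{q-1}\le Be^{-q}$.

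In every race, delete the points of layer $s$ with $\tau>2q/M_s$. Let $\mathsf Q$ be the resulting law of $\vartheta$. For $s\le i<t$ we have $p_s/\Lambda_i\le2/M_s$. The deletion therefore leaves the value at $x$ of a level-$i$ race unchanged whenever that value is at most $q/\Lambda_i(x)$. By \eqref{eq:race}, this fails with probability $e^{-q}$. The expected number of races is $1+\sum_s\lambda_s\le1+16qn$. It follows that, for all $i<t$ and all $x$,
\begin{equation}\label{eq:approx}
|\bar g_i(x)-\Pi_{i,t-1}(x)f(x)|\le B(2+16qn)e^{-q}\le B/n .
\end{equation}

\medskip\noindent\textbf{Step 5: Relative Entropy}

The numerator and the two scales contribute at most $C\ell$ to $\mathrm{KL}(\mathsf Q\|\mathsf P)$. For Poisson processes with finite intensities $\iota\ll\iota_0$, where $\iota_0$ has mass one, the relative entropy is
\[
1-\iota(1)+\int\log\frac{d\iota}{d\iota_0}\,d\iota .
\]
A truncated race has total intensity at most $\sum_{s<t}4qN_s/M_s\le4q\Gamma$, and its intensity ratio is at most $4nq|\Omega|$. Its relative entropy is therefore at most $C\Gamma\ell^2$. The same formula bounds the relative entropy of $\mathcal M$ by
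\[
1+\sum_{s=1}^{t-1}\lambda_s\Big(\log(\lambda_s\,tn|\Omega|)+C\Gamma\ell^2\Big)\le C\Gamma^2\ell^3,
\]
since $\sum_s\lambda_s\le16q\Gamma$ and $\lambda_s\le16qn$. Hence $1\le H\le C\Gamma^2\ell^3$.

\medskip\noindent\textbf{Step 6: Conclusion}

The measures $\xi_i$, $i<t$, have total variation masses summing to at most $2n$, and $\Pi_{i,t-1}\le R$. Combining \eqref{eq:pac} and \eqref{eq:approx} gives
\[
|\rho_{t-1}(f)|\le2\zeta\big(R\,\mu_{t-1}(f)+B\big)+\frac{2BH}\zeta+2B
\le2\eta\,\mu_{t-1}(f)+\frac{4BH}\zeta .
\]
Finally, $BH/\zeta\le CR^2\Gamma^2\ell^4/(M\eta)=C\eta$.
\end{proof}

\subsection*{A.3 Online Inference with a Fixed Number of Particles}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Constants and $o(1)$ terms may depend on the data and on $k$, unless they are called deterministic. They never depend on $x$, $N$, $N_0$ or $\delta$.

\medskip\noindent\textbf{Shape of the Posterior}

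By the uniform law of large numbers, almost surely $U_t/t\to\bar u$ uniformly on $\X$, and the first two derivatives converge uniformly near each $x_j$. Choose a deterministic $\varrho>0$ so small that the balls $B(x_j,2\varrho)$ are disjoint and interior, and that on them the eigenvalues of $-\nabla^2U_t/t$ eventually lie between two deterministic positive constants.

The law of the iterated logarithm gives $|\nabla U_t(x_j)|^2=O(t\log\log t)$. Taylor's formula and Young's inequality then yield, on $B(x_j,2\varrho)$,
\[
-c_2t|x-x_j|^2-O(\log\log t)\le U_t(x)-U_t(x_j)\le-c_1t|x-x_j|^2+O(\log\log t).
\]
Integration gives $\Z_t=t^{-d/2+o(1)}\exp(\max_iU_t(x_i))$. Write $E_{t,j}=U_t(x_j)-\max_iU_t(x_i)\le0$. On the same ball,
\begin{equation}\label{eq:shape}
t^{d/2-o(1)}e^{E_{t,j}-c_2t|x-x_j|^2}\le p_t(x)\le t^{d/2+o(1)}e^{E_{t,j}-c_1t|x-x_j|^2}.
\end{equation}
Outside $\bigcup_jB(x_j,\varrho)$, we eventually have $p_t\le e^{-ct}$.

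\medskip\noindent\textbf{Every Mode Was Recently Dominant}

We claim that almost surely, for each $j$ and all large $t$, there is an integer $n$ with
\begin{equation}\label{eq:recur}
n=t^{1-o(1)},\qquad n\le t/\log^2t,\qquad E_{s,j}=0\ \text{ for all }s\in[n,2n].
\end{equation}
This is immediate if there is only one type. Otherwise, let $W_s$ be the vector of differences $U_s(x_j)-U_s(x_i)$, with $x_i$ ranging over representatives of the other types. It is a centered random walk with finite, nonsingular covariance. Inequalities for $W$ are meant componentwise.

Let $m_i=2^{i^2}$. The events
\[
\big\{W_s-W_{2m_{i-1}}\ge\sqrt{m_i}\ \text{ for all }s\in[m_i,2m_i]\big\}
\]
are independent, and by Donsker's theorem their probabilities are eventually bounded away from zero. By the Borel--Cantelli lemma, the gaps between occurrences near index $i$ are $O(\log i)$. The law of the iterated logarithm gives $|W_{2m_{i-1}}|\le\sqrt{m_i}$ for large $i$. Each late occurrence therefore implies $E_{s,j}=0$ on $[m_i,2m_i]$. Taking $n$ to be the largest such $m_i$ below $t/\log^2t$ proves \eqref{eq:recur}.

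\medskip\noindent\textbf{Coverage}

Let $\mathcal B_t=\bigcup_jB(x_j,t^{-1/2}\log t)$. Summing the lower bound in \eqref{eq:shape} over the interval in \eqref{eq:recur} gives
\[
S_{t-1}\ge Nt^{1+d/2-o(1)}\quad\text{on }\mathcal B_t .
\]
Off $\mathcal B_t$ we have $p_t\le e^{-c\log^2t}$ for large $t$. Everywhere, $p_t\le t^{d/2+o(1)}$ and $S_{t-1}\ge N_0\ge N$.

Decomposing according to the last accepted step shows that $J_t\le Ckt^{d/2}$. Reversing each sequence of acceptances and rejections, and using detailed balance, shows that $p_t(x)J_t(x,y)$ is symmetric. Hence
\[
p_t(x)J_t(x,y)\le Ckt^{d/2}\min\{p_t(x),p_t(y)\}.
\]
Let $M_t$ be the largest number allowed by Condition~\ref{c:cover}. Treating separately the case $x,y\in\mathcal B_t$ and its complement, we find $M_t\ge Nt^{1-o(1)}$. Using only $S_{t-1}\ge N_0$, we find $M_t\ge N_0t^{-d/2-o(1)}$. Each $p_t$ is bounded, so for all $t\ge1$,
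\begin{equation}\label{eq:M}
M_t\ge c\max\{Nt^{19/20},\,N_0t^{-d}\}\ge c\,N^{1-\chi}N_0^\chi\,t^{9/10},\qquad \Gamma_t\le Ct^{1/20}.
\end{equation}

\medskip\noindent\textbf{Duplication}

For $x\in B(x_j,\varrho)$, $|z|\le1$ and large $t$, the second difference
\[
U_t(x+z/\sqrt t)+U_t(x-z/\sqrt t)-2U_t(x)
\]
is bounded below by a deterministic constant. So at least one of the two proposals has an acceptance probability bounded away from zero. By symmetry of the proposal, there is a deterministic $\alpha>0$, independent of $k$, such that eventually $r_t\le(1-\alpha)^k$ on these balls.

Let $w_s=Np_s/S_{s-1}$, so that $w_s\le p_s$. By \eqref{eq:M}, eventually $w_s\le1$, and then $w_s\le2\log(S_s/S_{s-1})$. Also $S_t/S_0\le Ct^{d+1}$. On the balls, it follows that
\[
\sum_{s=1}^tr_sw_s\le C+2(d+1)(1-\alpha)^k\log t .
\]
Off the balls, the sum is at most $\sum_{s\ge1}p_s\le C$. Choose $k_0$ so that $16(d+1)(1-\alpha)^{k_0}\le1/10$. Then $R_t\le Ct^{1/10}$ for $k\ge k_0$.

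\medskip\noindent\textbf{Conclusion}

Given the data, Condition~\ref{c:adapt} holds with $|\Omega_t|\le Ct$. Thus $\ell_t\le C\log(et)\log(eN_0/\delta)$, and \eqref{eq:M} gives
\[
\eta_t\le\frac{C\log^2(eN_0/\delta)}{\sqrt{N^{1-\chi}N_0^\chi}}\;t^{-1/4},\qquad \frac N{M_t}\le Ct^{-19/20}.
\]
Since $1/4+19/20>1$, the series in Theorem~\ref{thm:main} converges, and the result follows.
\end{proof}

\subsection*{A.4 Failure of SMC}

\begin{proof}[Proof of Theorem~\ref{thm:smc}]
We keep the notation of A.3. Fix a type, and let $W$ be its random walk. Choose $v>0$ so that $\max\bar u-\bar u>2v$ outside $\bigcup_jB(x_j,\varrho)$. Define $\psi=\min(\max\bar u-\bar u,\,2v)$ on the balls of the chosen type, and $\psi=2v$ elsewhere in $\mathbb R^d$. This function is Lipschitz.

\medskip\noindent\textbf{The Mode Vanishes and Returns}

Call $n$ a \emph{return index} if $W_s\le-4\sqrt n$ for all $s\in[n,2n]$ and $W_{4n}\ge2\sqrt n$. By Donsker's theorem, the probability of this event is eventually bounded away from zero. So there are infinitely many return indices with positive probability, and hence almost surely, by the Hewitt--Savage law. Fix such a data sequence. For large return indices, \eqref{eq:shape} gives
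\begin{equation}\label{eq:return}
P_s(\psi<2v)\le e^{-3\sqrt n}\quad(n\le s\le2n),\qquad P_{4n}(\psi\ge v)\le e^{-\sqrt n}.
\end{equation}

\medskip\noindent\textbf{A Drift Inequality}

Let $V=e^{\sqrt n\psi}$, and let $K$ be one Metropolis step at a time $s\in[n,4n]$. We claim that for large $n$,
\begin{equation}\label{eq:drift}
KV\le V+Ce^{v\sqrt n}.
\end{equation}
Where $\psi=2v$, this holds because $V$ is maximal. Where $\psi<v$, it follows from the Lipschitz property and the Gaussian tails of the proposal.

It remains to show that $KV\le V$ where $v\le\psi<2v$. Suppose that this fails along a sequence $n\to\infty$. Pass to a subsequence on which $x\to x_*$, $\sqrt{n/s}\to a\in[1/2,1]$, and $\Sigma_s=\Sigma$ is constant. Strong concavity gives $g=\nabla\bar u(x_*)\ne0$. For almost every $z$, the acceptance probability of $x+z/\sqrt s$ tends to $\mathbf 1\{\langle g,z\rangle>0\}$. By dominated convergence,
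\[
\frac{KV(x)}{V(x)}-1\ \longrightarrow\ \E_{z\sim\mathcal N(0,\Sigma)}\Big[\mathbf 1\{\langle g,z\rangle>0\}\big(e^{-a\langle g,z\rangle}-1\big)\Big]<0 .
\]
This contradiction proves \eqref{eq:drift}.

\medskip\noindent\textbf{Ancestral Lines}

Let $\hat\gamma_t$ be the weighted measure of the ancestral lines $(X_0,\dots,X_{t-1})$ just after reweighting at iteration $t$. Here $X_s$ is the position after the move of iteration $s$. The total mass of $\hat\gamma_t$ is $\hat\Z_t^{\rm SMC}$. Resampling preserves the conditional mean of the weighted measure. By induction and reversibility of the kernels,
\begin{equation}\label{eq:lines}
\E\,\hat\gamma_t(dx_0,\dots,dx_{t-1})=\Z_t\,P_t(dx_{t-1})\prod_{s=1}^{t-1}K_s(x_s,dx_{s-1}).
\end{equation}

Let $n$ be a large return index, and let $\tau\in[n,2n]$ be a resampling iteration. Let $\mathcal G$ be the event that no particle selected at iteration $\tau$ lies in $\{\psi<2v\}$. By a union bound, \eqref{eq:lines} and \eqref{eq:return},
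\[
\mathbb P\big(\mathcal G^c,\ \hat\Z_\tau^{\rm SMC}\ge e^{-\sqrt n}\Z_\tau\big)\le e^{o(\sqrt n)}\,e^{\sqrt n}\,P_\tau(\psi<2v)\le e^{-\sqrt n}.
\]

On $\mathcal G$, we have $\hat\Z_{4n}^{\rm SMC}=\hat\gamma_{4n}(\psi(X_{\tau-1})=2v)$. Apply \eqref{eq:drift} to the backward chain in \eqref{eq:lines}, which makes at most $4nk$ Metropolis steps. With $c=\min(1,v)/3$, this gives
\[
\frac{\E\,\hat\gamma_{4n}(\psi(X_{\tau-1})=2v)}{\Z_{4n}}\le P_{4n}(\psi\ge v)+(1+4Cnk)\,e^{-v\sqrt n}\le e^{-2c\sqrt n}.
\]
By Markov's inequality, except with probability at most $2e^{-c\sqrt n}$, one of the times $t\in\{\tau,4n\}$ satisfies
\[
\hat\Z_t^{\rm SMC}/\Z_t\le e^{-c\sqrt n}\le e^{-c\sqrt t/2}.
\]
The exceptional probabilities are summable. The Borel--Cantelli lemma, applied along the return indices, completes the proof.
\end{proof}

\subsection*{A.5 Independence of Path Length}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
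The normalized densities at $\beta$ and $\beta'$ have ratio at most $e^{2\Delta\|\beta-\beta'\|_\infty}$. Divide $[0,1]^m$ into $\Delta^m$ cubes of side $1/\Delta$. Let $v_t$ be the number of $s\in\{1,\dots,t\}$ for which $\beta_s$ lies in the cube of $\beta_t$. Each positive integer occurs at most $\Delta^m$ times in the sequence $(v_t)$.

Put $\bar v_t=\max(v_t,\,te^{-2\Delta})$. By Condition~\ref{c:family},
\[
S_{t-1}\ge N\max\{e^{-2},\ e^{-2}(v_t-1),\ te^{-2\Delta}\}\,p_t\ge N\bar v_t\,p_t/15 .
\]
Condition~\ref{c:cover} therefore holds with $M_t=N\bar v_t/(15\sqrt\kappa)$. Write $L=\log(eN|\Omega|/\delta)$. Since $t\le e^{2\Delta}\bar v_t$,
\[
\Gamma_t\le1+15\sqrt\kappa\,\Delta^m\log(et)\le C\sqrt\kappa\,\Delta^{m+1}\log(e\bar v_t),\qquad
\ell_t\le C\Delta L\log(e\bar v_t).
\]

Next, $w_s=Np_s/S_{s-1}\le15$, so $w_s\le6\log(S_s/S_{s-1})$. Also $S_t/S_0\le(t+1)e^{2\Delta}\le2e^{4\Delta}\bar v_t$. Hence
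\[
R_t\le\big(2e^{4\Delta}\bar v_t\big)^{48/(1000\Delta)}\le C\bar v_t^{1/20}.
\]
Combining these estimates gives
\[
\eta_t\le\frac{C\kappa^{3/4}\Delta^{m+3}L^2}{\sqrt N}\,v_t^{-1/4},\qquad \frac N{M_t}\le\frac{15\sqrt\kappa}{v_t}.
\]
Finally, $\sum_tv_t^{-5/4}\le5\Delta^m$ along every path. Thus $\sup_t\varepsilon_t\le C\kappa^{5/4}\Delta^{2m+3}L^2/\sqrt N$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
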